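# Semidefinite Lipschitz Bounds Are Exact on Matrix Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programs (SDPs) such as LipSDP and GeoLIP are standard tools for bounding the Lipschitz constant of a neural network. They ignore the biases, admit unreachable activation patterns, and relax scalars to vectors, so they can be very loose. In this work, we ask what they compute exactly. We evaluate the network, with its own weights and biases, on symmetric matrices, and prove that the SDP value equals the true Lipschitz constant of the resulting map. This holds for every two-layer network without parallel neurons, and for deep networks under a switching condition that wide random ReLU networks satisfy. Matrices of size linear in the number of units suffice, and this order is optimal. We also prove a counterpart for functions. A smooth function is Lipschitz on noncommuting matrices, in the Weyl calculus and uniformly in their size, if and only if it is an infinite-width two-layer network with Lipschitz activations. Its Lipschitz constant then agrees with the formal global Lipschitz constant up to a sharp Grothendieck factor.

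## 1 Introduction

A bound on the Lipschitz constant of a neural network certifies its robustness. Computing the constant is NP-hard (Scaman and Virmaux, 2018), and so is approximating it (Jordan and Dimakis, 2020; Froese et al., 2025). In practice one relaxes the problem to an SDP (Raghunathan et al., 2018; Fazlyab et al., 2019).

Wang, Prakriya and Jha (2022) separated this relaxation into two steps:
$$\text{true Lipschitz constant}\ \le\ \mathrm{FGL}\ \le\ \mathrm{SDP}.$$
The *formal global Lipschitz constant* (FGL) lets every neuron choose its slope independently, and the SDP then replaces scalars by vectors. On two-layer networks, they showed that the second step loses at most $\sqrt{\pi/2}$ for $\ell_2$-perturbations, and at most Grothendieck's constant $K_G$ for $\ell_\infty$-perturbations. The first step has no such guarantee: the biases alone can move the true constant from zero to the order of the width (Kuang et al., 2026).

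We ask the following question. *Is there a class of inputs on which the given network really is as sensitive as the SDP reports?*

We show that symmetric matrices form such a class. A network only forms affine combinations and applies a scalar function, and both operations make sense for symmetric matrices. On these inputs both gaps close.

For example, let $\sigma$ be ReLU and $f(x)=\sigma(x_1)+\sigma(x_2)-\sigma(x_1+x_2)$. For $\ell_\infty$-perturbations the true constant is $1$. The SDP value is $2$, because it lets the first two neurons be on while the third is off, which no scalar input achieves. Now take
$$X_1=\begin{pmatrix}t&\epsilon^{-1}\\ \epsilon^{-1}&-\epsilon^{-2}\end{pmatrix},\qquad X_2=\begin{pmatrix}t&-\epsilon^{-1}\\ -\epsilon^{-1}&-\epsilon^{-2}\end{pmatrix}.$$
As $\epsilon\to0$, the top-left entry of $f(X_1,X_2)$ tends to $2\sigma(t+1)-\sigma(2t)$, which has slope $2$ on $(-1,0)$. The second coordinate has given two of the neurons a new bias. Our proofs develop this effect into a way of changing every bias independently.

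**Contributions.** Our results are as follows.

1. For two-layer networks without parallel neurons, the SDP value is exactly the Lipschitz constant on matrices, whatever the biases are (Section 3.1).
2. We characterize the smooth functions whose Weyl calculus is Lipschitz in the Frobenius norm, and determine the constant up to a factor independent of the dimension (Section 3.2).
3. We extend the exact equality to any depth under a switching condition, and verify the condition for several classes of networks (Section 4).
4. We show that matrices of linear size are necessary, even to reach a constant fraction of the SDP value (Section 5).

## 2 Preliminaries

**Notation.** Let $\mathbb S^N$ be the real symmetric $N\times N$ matrices with the Frobenius norm. For $g:\mathbb R\to\mathbb R$, the matrix $g(Y)$ is obtained by applying $g$ to the eigenvalues of $Y$. For a tuple $X=(X_1,\dots,X_m)$ of matrices or Euclidean vectors, $\|X\|_p$ is the $\ell_p$-norm of $(\|X_1\|,\dots,\|X_m\|)$, and $w\cdot X=\sum_iw_iX_i$. Throughout, $p\in\{2,\infty\}$, $\kappa_2=\sqrt{\pi/2}$ and $\kappa_\infty=K_G$.

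**Activations.** The *slope range* $[a,b]$ of a Lipschitz function is the smallest closed interval containing its difference quotients. We write $c=(a+b)/2$ and $\rho=(b-a)/2$. We assume that the activation $\sigma$ is Lipschitz and satisfies two conditions.

- **(A1)** The limit $\bar\sigma(t)=\lim_{\epsilon\downarrow0}\epsilon\,\sigma(t/\epsilon)$ exists. It is then linear on each half-line.
- **(A2)** For some $t_0$, the quotients $\frac{\sigma(t)-\sigma(t_0)}{t-t_0}$, $t\ne t_0$, have infimum $a$ and supremum $b$.

ReLU, leaky ReLU, the standard ELU, softplus, sigmoid and tanh all qualify, with $t_0=0$.

**Neural network as matrix function.** A network with $m$ inputs and $n$ hidden neurons computes
$$y_k=\sum_{i=1}^mW_{ki}x_i+\sum_{j<k}V_{kj}z_j+\beta_k,\qquad z_k=\sigma(y_k),\qquad f=\sum_{k=1}^nu_kz_k. \tag{1}$$
This covers any depth and allows skip connections. Two-layer networks have $V=0$.

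Replacing $x_i$ by $X_i\in\mathbb S^N$ and $\beta_k$ by $\beta_kI$ defines $f(X)\in\mathbb S^N$. We set
$$L_p^N(f)=\sup_{X\neq X'\in(\mathbb S^N)^m}\frac{\|f(X)-f(X')\|}{\|X-X'\|_p},\qquad L_p^*(f)=\sup_NL_p^N(f).$$
Thus $L_p^1$ is the usual Lipschitz constant. Taking direct sums shows that $L_p^N$ is nondecreasing in $N$.

**Semidefinite bound.** Assign Euclidean vectors $\Delta x_i,\Delta z_k$ to the units, and put $\Delta y_k=\sum_iW_{ki}\Delta x_i+\sum_{j<k}V_{kj}\Delta z_j$. Define
$$\mathrm{SDP}_p=\max\Big\{\Big\|\sum_ku_k\Delta z_k\Big\|\ :\ \|\Delta x\|_p\le1,\ \ \|\Delta z_k-c\,\Delta y_k\|\le\rho\|\Delta y_k\|\ \text{ for all }k\Big\}. \tag{2}$$
This is the value of LipSDP-Neuron (Fazlyab et al., 2019) when $p=2$, and of GeoLIP (Wang et al., 2022) when $p=\infty$; see Appendix A.1. Restricting the vectors to dimension one gives $\mathrm{FGL}_p$.

The following fact is classical (see Birman and Solomyak, 2003).

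**Lemma 2.1.** *If $g$ has slope range $[a,b]$, then $\|g(Y)-g(Y')-c(Y-Y')\|\le\rho\|Y-Y'\|$ for all $Y,Y'\in\mathbb S^N$.*

Hence the increments of a network on matrix inputs satisfy the neuron constraints of (2), and every network obeys
$$L_p^*(f)\le\mathrm{SDP}_p. \tag{3}$$
Our subject is the reverse inequality. All proofs are in Appendix A.

## 3 Two-layer neural networks

### 3.1 Finite width

**Theorem 3.1.** *Let $f$ be a two-layer network in which the rows of $W$ are nonzero and pairwise non-parallel. For any biases and every $N\ge m+6n+1$,*
$$L_p^N(f)=\mathrm{SDP}_p.$$

A scalar input can prescribe all $n$ pre-activations only if the rows of $W$ are linearly independent, which forces $n\le m$. Theorem 3.1 needs only pairwise independence, so it applies at any width, even with two inputs.

**From large blocks to biases.** The mechanism is that a very large diagonal block acts on the rest of a matrix through a Schur complement. Let $D=\mathrm{diag}(I_r,\epsilon I_R)$.

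**Lemma 3.2.** *Let $g$ be Lipschitz. Suppose that, as $\epsilon\downarrow0$, symmetric matrices $Y^\epsilon$ satisfy*
$$DY^\epsilon D\to\begin{pmatrix}A&B^T\\B&C\end{pmatrix}$$
*with $C$ invertible. Put $K=C^{-1}B$ and $g_\epsilon(t)=\epsilon^2g(t/\epsilon^2)$. Then*
$$D\,g(Y^\epsilon)\,D=\begin{pmatrix}g(A-B^TC^{-1}B)&0\\0&0\end{pmatrix}+\begin{pmatrix}K^T\\I\end{pmatrix}g_\epsilon(C)\begin{pmatrix}K&I\end{pmatrix}+o(1).$$

The second term does not depend on $A$. If input $i$ is given the scalar blocks $B=\eta_i$ and $C=\xi_i$, a neuron with weight vector $w$ has its bias lowered by
$$\frac{(w\cdot\eta)^2}{w\cdot\xi}. \tag{4}$$
Translating a scalar input changes the biases by a linear function of $w$. The function (4) has a pole, and placing the pole near one neuron lets us move that neuron's bias alone.

### 3.2 Arbitrary smooth functions

**Weyl calculus.** The matrix extension of a smooth two-layer network depends only on the function it computes. Indeed, for each $X\in(\mathbb S^N)^m$ there is a unique continuous linear map $f\mapsto f(X)$ on $C^\infty(\mathbb R^m)$ that sends each smooth ridge function $g(w\cdot x)$ to $g(w\cdot X)$ (Anderson, 1969). This *Weyl calculus* is given by a compactly supported matrix-valued distribution. It evaluates a monomial by averaging over all orders of its factors, and it commutes with affine changes of variables.

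So $L_p^*(f)$ is defined for every smooth real function $f$, and we can ask when it is finite.

**Ridge networks.** Fix a Borel set $\mathbb P$ of unit vectors containing exactly one of each pair $\pm w$. A *ridge network* is a map
$$F(X)=\beta I+\int_{\mathbb P}g_w(w\cdot X)\,d\mu(w).$$
Here $\mu$ is a finite Borel measure, and the functions $g_w$ are uniformly Lipschitz, vanish at $0$, and are Borel in $w$. This is a two-layer network of possibly infinite width, in which parallel neurons are merged into one neuron with its own activation. If $g_w$ has slope range $[a_w,b_w]$, its formal global Lipschitz constant is
$$\mathrm{FGL}_p=\max_{\|x\|_p\le1}\int_{\mathbb P}\max\{a_w\,w\cdot x,\ b_w\,w\cdot x\}\,d\mu(w).$$
For the networks of Theorem 3.1, this agrees with the earlier definition.

**Theorem 3.3.** *A function $f\in C^\infty(\mathbb R^m)$ has $L_p^*(f)<\infty$ if and only if some ridge network computes $f$ on $\mathbb R^m$. In that case, every ridge network computing $f$ satisfies*
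$$\mathrm{FGL}_p\le L_p^*(f)\le\kappa_p\,\mathrm{FGL}_p.$$

The quantitative part needs no smoothness.

**Proposition 3.4.** *Every ridge network satisfies $\mathrm{FGL}_p\le L_p^*(F)\le\kappa_p\mathrm{FGL}_p$.*

The upper bound is the Grothendieck argument of Wang et al. (2022). The lower bound is new, and holds because sums of the functions (4) approximate every measurable change of the biases.

**Remark 3.5.** The factor $\kappa_p$ is optimal. Given vectors $w_j$, take two tanh neurons with weight vector $w_j$ and output weights $\pm1$. Then $\mathrm{FGL}_p=\max\sum_j|w_j\cdot x|$ and $\mathrm{SDP}_p=\max\sum_j\|w_j\cdot\Delta x\|$. The supremum of their ratio is $\kappa_p$, the best constant in the corresponding Grothendieck inequality (Pisier, 2012). Both values are continuous in the weights, so we can perturb the rows and apply Theorem 3.1.

**Remark 3.6.** Bounds on derivatives do not control $L_p^*$. For $n$ a power of two, let $f(x)=n^{-1/2}\sum_{k<n}s_k\cos(x_1+kx_2/n)$, where $s_k$ are the Rudin–Shapiro signs. Then $|f|\le\sqrt2$ and all frequencies lie in $[-1,1]^2$, but $L_p^*(f)\ge\mathrm{FGL}_p\ge\sqrt n$.

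## 4 Multi-layer networks

In a deep network the large block also passes through the layers. At its scale the biases are negligible and $\sigma$ acts as $\bar\sigma$. Let $\bar y_k:\mathbb R^m\to\mathbb R$ be the pre-activations of (1) with zero biases and activation $\bar\sigma$. These functions are continuous and piecewise linear.

**Regular networks.** We call a network *regular* if every neuron can switch alone, meaning that for each $k$ there is a point $\xi^k$ with
$$\bar y_k(\xi^k)=0,\qquad \bar y_j(\xi^k)\ne0\ \ (j\ne k),\qquad\nabla\bar y_k(\xi^k)\ne0.$$
The middle condition makes $\bar y_k$ linear near $\xi^k$, so the gradient exists. Each neuron has its own point, and the biases play no role.

**Theorem 4.1.** *A regular network of any depth, with any biases, satisfies*
$$L_p^N(f)\ge\mathrm{FGL}_p\quad\text{for }N\ge n+1,\qquad\qquad L_p^N(f)=\mathrm{SDP}_p\quad\text{for }N\ge m+6n+1.$$

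**Matrix biases.** The main step is that a regular network can simulate arbitrary matrix-valued biases. For $\Gamma_1,\dots,\Gamma_n\in\mathbb S^r$, let $f_\Gamma:(\mathbb S^r)^m\to\mathbb S^r$ be the network (1) with the neuron rule
$$Z_k=\sigma(Y_k-\Gamma_k)+\bar\sigma(\Gamma_k).$$

**Proposition 4.2.** *If the network is regular and $R=\sum_k\operatorname{rank}\Gamma_k$, then the Lipschitz constant of $f_\Gamma$ is at most $L_p^{r+R}(f)$.*

Scalar shifts give every neuron any slope, which closes the first gap. Shifts of rank at most five make each neuron act as an optimal solution of (2) requires, which closes the second.

**Which networks are regular.** For generic weights, regularity is close to the condition that no neuron is permanently on or off.

**Proposition 4.3.** *The networks of Theorem 3.1 are regular. For fully connected networks with $m\ge2$ and all hidden widths at least two, the following hold.*

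1. *With leaky ReLU, for almost all weights, the network is regular if and only if every $\bar y_k$ takes both signs. If the widths, starting from $m$, do not increase, it is regular for almost all weights.*
2. *Suppose $\bar\sigma$ is ReLU, as it is for ReLU, ELU and softplus. For almost all weights, the network is regular provided each $\bar y_k$ takes both signs on some connected open set throughout which every hidden layer has at least two positive $\bar y_j$.*
3. *Suppose $\bar\sigma$ is ReLU, the depth is fixed, all hidden layers have width $h\le m$, and the weights are independent standard Gaussians. Then the network is regular with probability $1-e^{-\Omega(h)}$.*

## 5 Sharpness and discussion

We examine two questions about the scope of the theorems.

> **RQ1:** Would much smaller matrices suffice?
>
> **RQ2:** Can the hypotheses be dropped?

**RQ1.** The linear dependence on $n$ is optimal.

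**Theorem 5.1.** *For even $n$, let $f(x)=\sum_{k=1}^n(-1)^k\tanh(x_1+kx_2/n^2)$. This network is regular, $\mathrm{SDP}_p\ge\mathrm{FGL}_p\ge n/2$, and $L_p^N(f)\le8N+1$ for every $N$.*

The case $N=1$ shows that regularity does not make the SDP accurate on scalar inputs. We do not know whether linear size is also necessary for ReLU.

**RQ2.** Some hypothesis is needed. The ReLU networks $\sigma(x)-\sigma(x)$ and $\sigma(-\sigma(x))$ vanish on all matrices, yet their SDP values are positive. The first has parallel neurons and the second has a neuron that is never on.

Two further limits should be noted. Sigmoid and tanh have $\bar\sigma=0$, so for these activations Theorem 4.1 does not cover layered networks with more than one hidden layer. Also, our inputs grow without bound as they approach the supremum, so the results concern global Lipschitz constants only.

## 6 Related work

The closest earlier results show that an SDP becomes exact when its *uncertain parameters* are allowed to be operators. Diagonal scaling is exact for time-varying structured uncertainty (Megretski and Treil, 1993; Shamma, 1994), and the standard relaxation of spectrahedral containment is exact for matrix variables (Helton, Klep and McCullough, 2013). Our rewriting of (2) with matrix slopes follows this idea. The difference here is that the network has no uncertain parameters. Its activation and biases are fixed, and all the slopes must be produced by the input. Activations applied to eigenvalues also appear in architectures for matrix data (Huang and Van Gool, 2017).

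Every Lipschitz function is Lipschitz in the Frobenius norm on a single matrix, and on commuting tuples (Kissin et al., 2012). For noncommuting pairs, Aleksandrov, Nazarov and Peller (2016) proved that the Besov class $B^1_{\infty,1}$ is sufficient in the calculus that orders one variable before the other. Remark 3.6 shows that their estimate has no analogue in the Weyl calculus. We are not aware of an earlier necessary and sufficient condition for that calculus. Its distributions are studied as Wigner distributions by Schwonnek and Werner (2018). Ongie et al. (2020) characterized a different class of infinite-width networks, ReLU networks of bounded weight norm, through the Radon transform.

Lemma 3.2 is a form of what physicists call adiabatic elimination, and its proof uses the Riccati method for invariant subspaces (Stewart, 1973). Realizing rational functions as Schur complements of linear pencils goes back at least to Bessmertnyĭ (2002).

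## 7 Conclusion

For regular networks, LipSDP and GeoLIP compute a true Lipschitz constant, that of the same network on symmetric matrices. Their whole slack on scalar inputs is the additional sensitivity that noncommuting inputs can produce. Among smooth functions, those for which this sensitivity stays finite are exactly the ridge networks. It remains open to determine $L_p^*$ for deep networks that are not regular.

## References

- A. B. Aleksandrov, F. L. Nazarov and V. V. Peller. Functions of noncommuting self-adjoint operators under perturbation and estimates of triple operator integrals. *Adv. Math.*, 2016. arXiv:1505.07173.
- R. F. V. Anderson. The Weyl functional calculus. *J. Funct. Anal.*, 1969.
- M. F. Bessmertnyĭ. On realizations of rational matrix functions of several complex variables. *Oper. Theory Adv. Appl.* 134, 2002.
- M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations Operator Theory*, 2003.
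- Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
- V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.
- J. W. Helton, I. Klep and S. McCullough. The matricial relaxation of a linear matrix inequality. *Math. Program.*, 2013.
- Z. Huang and L. Van Gool. A Riemannian network for SPD matrix learning. *AAAI*, 2017.
- M. Jordan and A. G. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.
- E. Kissin, D. Potapov, V. Shulman and F. Sukochev. Operator smoothness in Schatten norms for functions of several variables. *Proc. London Math. Soc.*, 2012.
- S. Kuang, Y. Xu, S. Sivaranjani and X. Lin. The multiplicative Lipschitz bound as an inductive bias. arXiv:2603.28113, 2026.
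- A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 1993.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
- A. Raghunathan, J. Steinhardt and P. Liang. Certified defenses against adversarial examples. *ICLR*, 2018.
- K. Scaman and A. Virmaux. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.
- R. Schwonnek and R. F. Werner. Wigner distributions for n arbitrary operators. arXiv:1802.08342, 2018.
- J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 1994.
- G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 1973.
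- Z. Wang, G. Prakriya and S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022. arXiv:2203.01212.

## Appendix A. Deferred background and proofs

### A.1 The vector program

For scalar increments, let
$$q_k=(\Delta z_k-a\Delta y_k)(\Delta z_k-b\Delta y_k)=(\Delta z_k-c\Delta y_k)^2-\rho^2\Delta y_k^2 .$$
With multipliers $\lambda,\tau\ge0$, LipSDP minimizes $\sqrt\zeta$ and GeoLIP minimizes $\zeta/2$, subject respectively to the inequalities of quadratic forms
$$(u\cdot\Delta z)^2\le\zeta\|\Delta x\|_2^2+2\sum_k\lambda_kq_k,$$
$$2s\,(u\cdot\Delta z)\le\Big(\zeta-\sum_i\tau_i\Big)s^2+\sum_i\tau_i\Delta x_i^2+2\sum_k\lambda_kq_k.$$
Their conic duals, written with Gram matrices, give (2).

If a form $Q$ is positive definite in $(\Delta x,\Delta z_1,\dots,\Delta z_{k-1})$, then $Q+\lambda q_k$ is positive definite in $(\Delta x,\Delta z_1,\dots,\Delta z_k)$ for small $\lambda>0$. Starting from $\|\Delta x\|_2^2$, repeating this, and scaling up shows that both programs are strictly feasible. So there is no duality gap.

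The vectors in (2) span at most $m+n$ dimensions. The feasible set in that dimension is compact, so the maximum is attained.

### A.2 Proof of Lemma 2.1

The function $g_0(t)=g(t)-ct$ is $\rho$-Lipschitz. Let $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ be orthonormal eigensystems of $Y$ and $Y'$. Then
$$v_i^T\big(g_0(Y)-g_0(Y')\big)v_j'=\big(g_0(\lambda_i)-g_0(\lambda_j')\big)v_i^Tv_j',\qquad v_i^T(Y-Y')v_j'=(\lambda_i-\lambda_j')v_i^Tv_j'.$$
Square and sum over $i,j$. ∎

### A.3 Proof of Lemma 3.2

Let $A_\epsilon,B_\epsilon,C_\epsilon$ be the blocks of $DY^\epsilon D$. Since $C$ is invertible, the implicit function theorem gives matrices $K_\epsilon\to K$ with
$$B_\epsilon-C_\epsilon K_\epsilon+\epsilon^2K_\epsilon(A_\epsilon-B_\epsilon^TK_\epsilon)=0.$$
This equation says that
$$Y^\epsilon\begin{pmatrix}I\\-\epsilon K_\epsilon\end{pmatrix}=\begin{pmatrix}I\\-\epsilon K_\epsilon\end{pmatrix}(A_\epsilon-B_\epsilon^TK_\epsilon). \tag{5}$$
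Hence the columns of
$$U=\begin{pmatrix}I\\-\epsilon K_\epsilon\end{pmatrix}(I+\epsilon^2K_\epsilon^TK_\epsilon)^{-1/2},\qquad \tilde U=\begin{pmatrix}\epsilon K_\epsilon^T\\I\end{pmatrix}(I+\epsilon^2K_\epsilon K_\epsilon^T)^{-1/2}$$
are orthonormal bases of complementary invariant subspaces of $Y^\epsilon$. Therefore
$$Dg(Y^\epsilon)D=(DU)\,g(U^TY^\epsilon U)\,(DU)^T+(\epsilon^{-1}D\tilde U)\,g_\epsilon(\epsilon^2\tilde U^TY^\epsilon\tilde U)\,(\epsilon^{-1}D\tilde U)^T.$$

By (5), $U^TY^\epsilon U\to A-B^TC^{-1}B$. Since $\epsilon^2Y^\epsilon\to\mathrm{diag}(0,C)$, we have $\epsilon^2\tilde U^TY^\epsilon\tilde U\to C$. Also $DU\to\binom I0$ and $\epsilon^{-1}D\tilde U\to\binom{K^T}I$. The functions $g_\epsilon$ are uniformly Lipschitz and bounded at $0$, so by Lemma 2.1, substituting these limits changes the expression by $o(1)$. ∎

### A.4 Proof of Proposition 4.2

Write spectral decompositions $\Gamma_k=\sum_{\alpha\in I_k}\gamma_\alpha v_\alpha v_\alpha^T$ with $\gamma_\alpha\neq0$, where the sets $I_k$ partition $\{1,\dots,R\}$.

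**Propagating the large block.** Fix $\xi_\alpha,\eta_\alpha\in\mathbb R^m$ such that $\bar y_k(\xi_\alpha)\ne0$ for all $k$ and $\alpha$. For $A\in\mathbb S^r$ and a function $\varphi$ that is linear near every $\xi_\alpha$, define
$$M(A,\varphi)=\begin{pmatrix}A&B^T\\B&C\end{pmatrix},\qquad C=\mathrm{diag}\big(\varphi(\xi_\alpha)\big)_\alpha,\qquad \text{row $\alpha$ of }B=\big(\nabla\varphi(\xi_\alpha)\cdot\eta_\alpha\big)v_\alpha^T.$$
This matrix is linear in the pair $(A,\varphi)$.

Given $X\in(\mathbb S^r)^m$, run the original network on $X_i^\epsilon=D^{-1}M(X_i,x_i)D^{-1}$, where $x_i$ is the $i$-th coordinate function. We claim that its internal values satisfy
$$DY_k^\epsilon D\to M(\tilde Y_k,\bar y_k),\qquad DZ_k^\epsilon D\to M(\tilde Z_k,\bar\sigma\circ\bar y_k).$$
Here $\tilde Y_k,\tilde Z_k$ are computed from $X$ by (1) with the neuron rule
$$\tilde Z_k=\sigma\Big(\tilde Y_k-\sum_{\alpha=1}^R\gamma_{k\alpha}v_\alpha v_\alpha^T\Big)+\sum_{\alpha=1}^R\bar\sigma(\gamma_{k\alpha})v_\alpha v_\alpha^T,\qquad\gamma_{k\alpha}=\frac{(\nabla\bar y_k(\xi_\alpha)\cdot\eta_\alpha)^2}{\bar y_k(\xi_\alpha)}. \tag{6}$$

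We use induction on $k$. The first limit follows from linearity and $D(\beta_kI)D\to M(\beta_kI,0)$.

For the second, apply Lemma 3.2, noting that $\sigma_\epsilon(C)\to\bar\sigma(C)$ by (A1). Put $s_\alpha=\bar y_k(\xi_\alpha)$ and $d_\alpha=\nabla\bar y_k(\xi_\alpha)\cdot\eta_\alpha$, so that row $\alpha$ of $K$ is $(d_\alpha/s_\alpha)v_\alpha^T$. The blocks of the limit are as follows.

- The bottom-right block is $\mathrm{diag}(\bar\sigma(s_\alpha))$.
- Row $\alpha$ of the bottom-left block is $\bar\sigma(s_\alpha)(d_\alpha/s_\alpha)v_\alpha^T=\bar\sigma'(s_\alpha)d_\alpha v_\alpha^T$, as the chain rule requires.
- The top-left block is (6), because $\bar\sigma(s_\alpha)d_\alpha^2/s_\alpha^2=\bar\sigma(d_\alpha^2/s_\alpha)$.

This proves the claim.

Two inputs $X,X'$ give tuples $X^\epsilon,X'^\epsilon$ that differ only in their top-left blocks, so $\|X^\epsilon-X'^\epsilon\|_p=\|X-X'\|_p$. The top-left block of $f(X^\epsilon)$ tends to $\sum_ku_k\tilde Z_k$, and passing to a block does not increase the Frobenius norm. Hence the network with rule (6) is $L_p^{r+R}(f)$-Lipschitz.

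**Isolating the neurons.** By regularity, choose $\nu^k$ with $\nabla\bar y_k(\xi^k)\cdot\nu^k=1$. For $\alpha\in I_k$ and small $\delta>0$, set
$$\xi_\alpha=\xi^k+\delta^2\nu^k/\gamma_\alpha,\qquad\eta_\alpha=\delta\nu^k.$$
Then $\bar y_k(\xi_\alpha)=\delta^2/\gamma_\alpha\neq0$ and $\gamma_{k\alpha}=\gamma_\alpha$. For $j\ne k$, the value $\bar y_j(\xi_\alpha)$ stays away from zero and $\nabla\bar y_j$ is bounded, so $\gamma_{j\alpha}=O(\delta^2)$.

As $\delta\to0$, the network with rule (6) therefore converges pointwise to $f_\Gamma$. The Lipschitz bound passes to the limit. ∎

### A.5 Proof of Theorems 3.1 and 4.1

Theorem 3.1 follows from Theorem 4.1 and the first sentence of Proposition 4.3. We prove Theorem 4.1.

**Reaching the FGL.** Take $r=1$. Choosing $\Gamma_1,\dots,\Gamma_n$ in order, we can make the numbers $Y_k-\Gamma_k$ at input $0$ equal to any prescribed points of differentiability of $\sigma$. The derivatives at such points come arbitrarily close to $a$ and to $b$. The formal gradient is affine in each slope, so its norm is maximized with all slopes in $\{a,b\}$. Proposition 4.2 gives $L_p^{n+1}(f)\ge\mathrm{FGL}_p$.

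**Normalizing an SDP solution.** Let $r=m+n+1$, fix a unit vector $e\in\mathbb R^r$, and place an optimal solution of (2) in $e^\perp$. The constraints say that $\Delta z_k=(cI+\rho O_k)\Delta y_k$ for some contractions $O_k$ of $e^\perp$.

With $\Delta x$ fixed, the output of this recursion is affine in each $O_k$ separately, so its norm is convex in each. Every contraction is a convex combination of orthogonal maps. We may therefore make the $O_k$ orthogonal, one at a time.

The vectors $\frac12(I\pm O_k)\Delta y_k$ are then orthogonal to each other. If $\Pi_k$ projects onto the span of $(I+O_k)\Delta y_k$, we obtain
$$\Delta z_k=a(I-\Pi_k)\Delta y_k+b\,\Pi_k\Delta y_k.$$

By (A2), choose $t_-,t_+\ne t_0$ whose chord slopes $a',b'$ from $t_0$ are close to $a,b$. Rerun the recursion with $a',b'$, keeping $\Delta x$ and the $\Pi_k$. The objective changes by an arbitrarily small amount. Keeping the same names, we now have
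$$\Delta y_k=v_k^-+v_k^+,\qquad\Delta z_k=a'v_k^-+b'v_k^+,$$
with $e,v_k^-,v_k^+$ pairwise orthogonal.

**Choosing the shifts.** Let $Y_k^0,Z_k^0$ be the internal values of $f_\Gamma$ at input $0$. The matrix $Y_k^0$ depends only on earlier shifts. We assume inductively that $e$ is an eigenvector of $Z_j^0$ for all $j<k$, and hence of $Y_k^0$.

Let $P_\pm$ project onto the span of $v_k^\pm$, and let $Q=I-ee^T-P_--P_+$. Set
$$T_k=t_0ee^T+t_-P_-+t_+P_++QY_k^0Q,\qquad\Gamma_k=Y_k^0-T_k.$$
Then $e$ is an eigenvector of $T_k$, $\Gamma_k$ and $Z_k^0$. On $e^\perp$, the compression of $\Gamma_k$ to a subspace of codimension at most two vanishes, since $Q\Gamma_kQ=0$. Hence $\operatorname{rank}\Gamma_k\le1+4=5$.

**Perturbing the input.** For $v\perp e$, let $J(v)=ev^T+ve^T$, so that $\|J(v)\|=\sqrt2\|v\|$. The skew-symmetric matrix
$$\Omega=\sum_\pm\frac{e(v_k^\pm)^T-v_k^\pm e^T}{t_\pm-t_0}$$
satisfies
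$$\Omega T_k-T_k\Omega=J(\Delta y_k),\qquad\Omega\,\sigma(T_k)-\sigma(T_k)\,\Omega=J(\Delta z_k).$$
Thus $T_k+\delta J(\Delta y_k)=e^{\delta\Omega}T_ke^{-\delta\Omega}+O(\delta^2)$. The map $Y\mapsto\sigma(Y)$ is Lipschitz and commutes with orthogonal conjugation, so
$$\sigma\big(T_k+\delta J(\Delta y_k)+O(\delta^2)\big)=\sigma(T_k)+\delta J(\Delta z_k)+O(\delta^2).$$

By induction, the input $X_i=\delta J(\Delta x_i)$ gives $Z_k=Z_k^0+\delta J(\Delta z_k)+O(\delta^2)$ for all $k$. Letting $\delta\to0$, the Lipschitz constant of $f_\Gamma$ is at least $\|\sum_ku_k\Delta z_k\|$, which is arbitrarily close to $\mathrm{SDP}_p$. Since $r+5n=m+6n+1$, Proposition 4.2 and (3) complete the proof. ∎

### A.6 Proof of Proposition 4.3

For two layers, $\bar y_k(\xi)=w_k\cdot\xi$, where $w_k$ is the $k$-th row of $W$. The hyperplane $w_k^\perp$ is not covered by its finitely many proper subspaces $w_k^\perp\cap w_j^\perp$. Any remaining point serves as $\xi^k$.

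**Parts 1 and 2.** A *pattern* $s$ assigns to each neuron one of the two slopes of $\bar\sigma$. Freezing the slopes turns $\bar y_k$ into a linear form $\ell_k^s$. Call $s$ *wide* if each hidden layer has at least two nonzero slopes.

Fix a wide $s$ and $j\ne k$. There are disjoint paths from $x_1$ to $j$ and from $x_2$ to $k$ whose interior neurons have nonzero slope. Put weight $1$ on these paths and $0$ elsewhere. Then $\ell_j^s$ and $\ell_k^s$ are linearly independent. A minor witnessing this is a nonzero polynomial in the weights. So for almost all weights, all these pairs are independent, and the union $E$ of the sets $\{\ell_j^s=\ell_k^s=0\}$ is a finite union of subspaces of codimension two.

Let $\mathcal U$ be $\mathbb R^m$ in part 1, and the given open set in part 2. Suppose $\bar y_k$ takes both signs on $\mathcal U$. The set $\mathcal U\setminus E$ is connected and dense in $\mathcal U$, so it contains a zero $\xi$ of $\bar y_k$. Any pattern $s$ consistent with the signs at $\xi$ is wide, and $\bar y_j(\xi)=\ell_j^s(\xi)$ for all $j$. Since $\xi\notin E$, no other neuron vanishes at $\xi$. Moreover $\nabla\bar y_k(\xi)=\ell_k^s\ne0$. This proves regularity.

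Conversely, regularity makes $\bar y_k$ take both signs near $\xi^k$. Finally, a leaky ReLU layer with full row rank is surjective, which gives the last claim of part 1.

**Part 3.** We verify the condition of part 2. Constants may depend on the depth. For a small constant $\varepsilon>0$, choose $\lfloor e^{\varepsilon h}\rfloor$ unit inputs with pairwise inner products in $[-\frac12,\frac12]$.

A Gaussian ReLU layer maps two vectors at angle $\theta$ to vectors whose cosine is within $\delta$ of $(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, except with probability $O(e^{-\Omega(\delta^2h)})$. This follows from the kernel formula of Cho and Saul (2009) and Bernstein's inequality. The displayed function is decreasing in $\theta$ and is less than $1$ for $\theta>0$. Choose $\delta$ small, and then $\varepsilon$ small. By a union bound, the features of our inputs in every layer are nonzero and have pairwise angles bounded below, except with probability $e^{-\Omega(h)}$.

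Condition on the earlier layers. By Sudakov's inequality, the maximum of a new Gaussian row over the normalized features has mean $\Omega(\sqrt h)$. By Gaussian concentration and symmetry, the neuron takes both signs on our inputs except with probability $e^{-\Omega(h)}$.

Now consider a segment joining two of the inputs. The features of layer $l$ are affine on each of at most $(h+1)^l$ pieces, and we assume inductively that they do not vanish. At the two ends of a piece they form an angle of at most $2\pi/3$, because hidden features are nonnegative. Each neuron of the next layer is therefore positive on the whole piece with probability at least $1/6$, independently.

For small $\varepsilon$, a union bound shows that every layer has two positive neurons at every point of every segment, except with probability $e^{-\Omega(h)}$. Thin neighborhoods of the segments are the sets required in part 2. ∎

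### A.7 Proof of Proposition 3.4

Let $c_w$ and $\rho_w$ be the midpoint and half-length of $[a_w,b_w]$. Put $\ell=\int c_ww\,d\mu$, and let $\nu$ be the measure $\rho_w\,d\mu$ plus a unit mass at $\ell$. Comparing $x$ with $-x$ gives
$$\mathrm{FGL}_p=\max_{\|x\|_p\le1}\Big(|\ell\cdot x|+\int\rho_w|w\cdot x|\,d\mu\Big)=\max_{\|x\|_p\le1}\int|w\cdot x|\,d\nu. \tag{7}$$

**Upper bound.** By Lemma 2.1, $\|F(X)-F(X')\|\le\int\|w\cdot(X-X')\|\,d\nu$. It remains to note that, for any tuple $v$ of Euclidean vectors,
$$\int\|w\cdot v\|\,d\nu\le\kappa_p\|v\|_p\max_{\|x\|_p\le1}\int|w\cdot x|\,d\nu.$$
For $p=\infty$ and finitely supported $\nu$, this is Grothendieck's inequality, and the general case follows by discretizing $\nu$. For $p=2$, let $G$ be a standard Gaussian vector and $x_i=\langle v_i,G\rangle$. The inequality follows from $\mathbb E|w\cdot x|=\sqrt{2/\pi}\,\|w\cdot v\|$ and $\mathbb E\|x\|_2\le\|v\|_2$.

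**Reachable biases.** Let $L=L_p^*(F)$. Let $\Xi$ be the set of $\xi$ such that $w\cdot\xi\ne0$ for $\mu$-almost every $w$. By Fubini's theorem, $\Xi$ has full Lebesgue measure, so it is dense. The finite sums
$$t(w)=-\sum_\alpha\frac{(w\cdot\eta_\alpha)^2}{w\cdot\xi_\alpha},\qquad\xi_\alpha\in\Xi,\ \eta_\alpha\in\mathbb R^m,$$
form a vector space $\mathcal T$, since $\Xi=-\Xi$.

Given such a sum and $x\in\mathbb R^m$, let $DX_i^\epsilon D$ have blocks $A=x_i$, $B=(\eta_{\alpha i})_\alpha$ and $C=\mathrm{diag}(\xi_{\alpha i})_\alpha$. Build $X'^\epsilon$ in the same way from $x=0$. The top-left entry of $g_w(w\cdot X^\epsilon)-g_w(w\cdot X'^\epsilon)$ is uniformly bounded by Lemma 2.1. By Lemma 3.2, it tends to $g_w(t(w)+w\cdot x)-g_w(t(w))$ for almost every $w$. Dominated convergence gives
$$\int\big[g_w(t(w)+w\cdot x)-g_w(t(w))\big]\,d\mu\le L\|x\|_p. \tag{8}$$

**Density.** Inequality (8) is preserved when $t$ converges in measure. We show that $\mathcal T$ is dense for this convergence, so that (8) holds for every Borel function $t$.

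Fix $\xi\in\Xi$ and $\delta>0$. Let $\mathbb P_\delta=\{w\in\mathbb P:|w\cdot\xi|\ge\delta\}$ and $\hat w=w/(w\cdot\xi)$. Since $\Xi$ is dense, the uniform closure of $\mathcal T$ on $\mathbb P_\delta$ contains $(w\cdot\eta)^2/(w\cdot(\xi+s\eta))$ for all small $s$. It therefore contains the Taylor coefficients in $s$, which up to sign are
$$(w\cdot\xi)(\hat w\cdot\eta)^j,\qquad j\ge2.$$
The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$, and $\hat w\cdot\xi=1$. So the closure contains $(w\cdot\xi)P(\hat w)$ for every polynomial $P$.

The map $w\mapsto\hat w$ is bounded on $\mathbb P_\delta$. It is injective, with Borel inverse, because $\mathbb P$ contains only one of $\pm w$. Hence these functions are dense in $L^1(\mathbb P_\delta,\mu)$. Finally, $\mu(\mathbb P\setminus\mathbb P_\delta)\to0$ as $\delta\to0$.

**Lower bound.** Apply (8) to $\delta x$. Let $t(w)$ be the best of the first $j$ rationals in a fixed enumeration, and let $j\to\infty$. This gives
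$$\int\sup_{t\in\mathbb R}\frac{g_w(t+\delta\,w\cdot x)-g_w(t)}\delta\,d\mu\le L\|x\|_p.$$
As $\delta\downarrow0$, the integrand is bounded and tends to $\max\{a_w\,w\cdot x,\,b_w\,w\cdot x\}$. Hence $\mathrm{FGL}_p\le L$. ∎

### A.8 Proof of Theorem 3.3

**The two matrix extensions agree.** Suppose that a ridge network $F$ computes a smooth function $f$. Convolving $f$ with a compactly supported mollifier of width $\delta$ replaces each $g_w$ by a smooth function $g_w^\delta$. Each derivative of $g^\delta_w$ is locally bounded uniformly in $w$, so the Weyl distribution commutes with the integral over $w$. The Weyl calculus of the mollified function is therefore $\beta I+\int g_w^\delta(w\cdot X)\,d\mu$.

As $\delta\to0$, the mollified function tends to $f$ in $C^\infty$, and $g_w^\delta\to g_w$ uniformly. Thus $f(X)=F(X)$. Proposition 3.4 now gives the stated inequalities and the "if" direction.

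For the converse, suppose that $L=L_2^*(f)$ is finite. Finiteness does not depend on $p$. In particular, $f$ is Lipschitz on $\mathbb R^m$.

**Removing high and low frequencies.** Take a real Schwartz function $\psi$ with integral $1$, whose Fourier transform is compactly supported and constant near $0$. Put $\psi_s=s^{-m}\psi(\cdot/s)$ and
$$h_k=f*(\psi_{1/k}-\psi_k).$$
The map $y\mapsto f(X-yI)$ is Lipschitz. Associativity of convolution, for a compactly supported distribution, a tempered distribution and a Schwartz function, gives
$$(f*\psi_s)(X)=\int\psi_s(y)f(X-yI)\,dy.$$
Hence $L_2^*(h_k)\le2\|\psi\|_1L$.

Each $h_k$ is bounded, because $f$ is Lipschitz and the kernel has integral zero. Its Fourier support is compact and avoids $0$.

We have $f*\psi_{1/k}\to f$. The function $f*\psi_k$ has uniformly bounded gradient and Hessian $O(1/k)$. So along a subsequence, for some vector $\ell$,
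$$h_k(x)-h_k(0)\to f(x)-f(0)-\ell\cdot x\qquad\text{for all }x. \tag{9}$$

**Reduction to Schwartz functions.** Let $\chi$ be a smooth probability density on $m\times m$ matrices, supported in a small neighborhood of the identity. Set
$$f_k(x)=\int h_k(Ax)\chi(A)\,dA.$$
The Weyl calculus commutes with linear changes of variables, so $L_2^*(f_k)\le2L_2^*(h_k)$. If the support of $\chi$ shrinks fast enough with $k$, then (9) also holds for $f_k$.

We claim that $f_k$ is a Schwartz function. Let $\triangle$ be the Laplacian. By the Fourier support of $h_k$, for every $j$ there is a bounded smooth $H$ with $h_k=\triangle^jH$. For a unit vector $\theta$, the density $\chi_\theta$ of $A\theta$ is smooth and compactly supported, with bounds uniform in $\theta$. Integration by parts gives
$$f_k(s\theta)=\int h_k(sy)\chi_\theta(y)\,dy=s^{-2j}\int H(sy)\,\triangle^j\chi_\theta(y)\,dy=O(s^{-2j}).$$
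So $f_k$ decays rapidly. It also has compact Fourier support, so it equals its convolution with a Schwartz function. All its derivatives therefore decay rapidly too.

**A uniform mass bound.** Write $f_k(x)=\int\hat f_k(\xi)e^{i\xi\cdot x}d\xi$. In polar coordinates,
$$f_k(x)-f_k(0)=\int_{\mathbb P}G_w(w\cdot x)\,dw,\qquad G_w(t)=\int_{\mathbb R}\hat f_k(sw)(e^{ist}-1)|s|^{m-1}\,ds.$$
The functions $G_w$ are real and uniformly Lipschitz, so this is a ridge network.

By the Riemann–Lebesgue lemma, $G_w'$ vanishes at infinity. The slope range of $G_w$ thus contains $0$, and $\mathrm{Lip}(G_w)\le2\rho_w$. Apply (7) to each coordinate vector, and use $\sum_i|w_i|\ge1$ and the part of the theorem already proved. This gives
$$\int_{\mathbb P}\mathrm{Lip}(G_w)\,dw\le2m\,\mathrm{FGL}_2\le2m\,L_2^*(f_k)\le8m\|\psi\|_1L.$$

**Compactness.** Let $\mathcal G$ be the space of $1$-Lipschitz functions on $\mathbb R$ that vanish at $0$. It is compact and metrizable under locally uniform convergence. Normalizing each nonzero $G_w$ gives
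$$f_k(x)-f_k(0)=\int g(w\cdot x)\,d\nu_k(w,g),$$
where the measures $\nu_k$ on $S^{m-1}\times\mathcal G$ have bounded mass. The integrand is continuous in $(w,g)$. By (9), a weak subsequential limit $\nu$ represents $f(x)-f(0)-\ell\cdot x$.

Add one atom to represent $\ell\cdot x$, and replace $(w,g)$ by $(-w,g(-\,\cdot))$ whenever $w\notin\mathbb P$. Let $\mu$ be the marginal of $w$, and let $g_w$ be the conditional mean of $g$ given $w$. With $\beta=f(0)$, this ridge network computes $f$. ∎

### A.9 Proof of Theorem 5.1

Put $\theta_k=k/n^2$. The rows $(1,\theta_k)$ are pairwise non-parallel, so the network is regular. Taking $\Delta x=(1,0)$, with slope $1$ for even $k$ and slope $0$ for odd $k$, gives $\mathrm{FGL}_p\ge n/2$.

Let $\omega_j=\pi(j+\frac12)$ for $j\ge0$. Then
$$\tanh t=\sum_j2\,\mathrm{Re}\,\frac1{t-i\omega_j},\qquad\sum_j\omega_j^{-2}=\frac12.$$
Fix $X_1,X_2\in\mathbb S^N$ and let $R_j(\theta)=(X_1+\theta X_2-i\omega_jI)^{-1}$, whose operator norm is at most $1/\omega_j$. The derivative of the matrix function $\tanh$ at $X_1+\theta X_2$ is
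$$\mathcal D_\theta[H]=-2\sum_j\mathrm{Re}\big(R_j(\theta)HR_j(\theta)\big).$$
The series converges uniformly, and $\|\mathcal D_\theta[H]\|\le\|H\|$.

Let $E,H_1,H_2\in\mathbb S^N$ have norm at most $1$. The derivative of $f$ in the direction $(H_1,H_2)$, paired with $E$, is
$$\sum_k(-1)^k\langle E,\mathcal D_{\theta_k}[H_1]\rangle+\sum_k(-1)^k\theta_k\langle E,\mathcal D_{\theta_k}[H_2]\rangle.$$
The second sum is at most $\sum_k\theta_k\le1$. Pairing consecutive terms bounds the first sum by the total variation of $\sum_j\phi_j$, where
$$\phi_j(\theta)=-2\,\mathrm{Re}\operatorname{tr}\big(ER_j(\theta)H_1R_j(\theta)\big),\qquad|\phi_j|\le2\omega_j^{-2}.$$

By Cramer's rule, $\phi_j$ is a ratio of real polynomials of degree at most $4N$, with denominator $|\det(X_1+\theta X_2-i\omega_jI)|^4$. Unless it is constant, it takes each value at most $4N$ times. Its total variation is therefore at most $4N\cdot4\omega_j^{-2}$. Summing over $j$ gives $8N$, so $L_p^N(f)\le8N+1$. ∎
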